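# Tight Head–Dimension Trade-offs for Query–Key Tying in a Single Attention Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a causal mask, a head with tied queries and keys (Q=K) can approximate any one causal attention pattern, if the token representations are designed for that pattern. We determine the cost of replacing an untied head on *all* inputs. The replacement is one layer of $H$ tied heads of dimension $d$. Its features may be arbitrary functions of a token and its position. Its heads average a common sequence of values, which the scores do not see, and their outputs may be decoded arbitrarily.

For a score matrix $B$ of rank $r$, let $\nu$ be the least codimension of a subspace on which $B$ is symmetric positive semidefinite. With a causal mask and sequence length $L$, the least $d$ that permits arbitrary accuracy on every bounded input range is $\Theta(\nu L^{1/H})$, up to an additive $O(r)$. For one head it is $\nu L+O(r)$. Without a mask, for fixed nonsymmetric $B$ and fixed $H\ge2$, it is $\Theta(L^{1/(H-1)})$. In this sense the mask is worth exactly one head. For affine features and nondegenerate heads, the causal bound $\Omega(L^{1/H})$ already holds at an error depending only on $H$, on inputs of size $O_{B,H}(\sqrt L)$.

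## 1 Introduction

Using one projection for both queries and keys removes half of the parameters that determine attention scores. It also turns the scores into a Gram matrix, which treats two tokens symmetrically. A causal mask breaks this symmetry, so one might expect tying to be nearly harmless in decoders.

Anonymous (2026) gives evidence for this expectation. An unmasked Q=K head cannot approximate a cyclic shift, whereas a causal Q=K head of dimension $L-1$ can approximate every causal pattern, at some cost in norm. That construction chooses the representations after seeing the whole pattern, working backwards from the last row. A head inside a model must instead serve all inputs with the same feature maps. For K=V tying, the same paper solves this harder problem: replacing a head at most doubles its dimension. It gives no such result for Q=K, and its limitation results concern a single head.

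We solve the replacement problem for Q=K. Throughout, the replacement is a single layer with token-wise features, and the values are separate from the features that determine the scores. **Our contributions** are the following.

- **The causal trade-off.** For every score matrix, sequence length and head count, we determine the dimension needed for arbitrary accuracy on every bounded range, within a factor of four and an additive $O(r)$. It is $\Theta(\nu L^{1/H})$, where $\nu$ vanishes exactly when the head can already be written with Q=K.
- **The value of the mask.** For nonsymmetric score matrices, removing the mask changes the exponent from $1/H$ to $1/(H-1)$.
- **Lower bounds at constant error.** For affine features and nondegenerate heads, the causal exponent persists at an error independent of $L$. A single tied induction head whose features see only two adjacent symbols and the position needs dimension $\Omega(L)$, even over a binary alphabet.

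None of the lower bounds restricts the size or precision of the weights.

### 1.1 Related Work

Shared queries and keys appear in the Reformer (Kitaev et al., 2020). Kayyam et al. (2026) compare tying schemes empirically and note that causal masking supplies asymmetry. Karbevski & Mijoski (2025) remove a projection by reparametrization, and Sidharth (2026) shares projections across heads. Neither scheme forces Gram scores. The closest work is Anonymous (2026), whose teacher–student formulation for K=V we adapt.

Amsel et al. (2025) exhibit targets for which many heads do not make up for low rank. Under tying we find that heads substitute for dimension very efficiently. The one-layer lower bounds of Sanford et al. (2024) and Rajaraman et al. (2026) apply to untied attention as well, so they do not measure the effect of tying.

The exponent $1/H$ has a combinatorial precedent. Alon (1997) proved that covering each edge of $K_n$ between one and $k$ times takes $\Theta(kn^{1/k})$ complete bipartite graphs. Appendix A credits the other tools we use.

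### 1.2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean or spectral norm. An input $X\in\mathbb R^{L\times D}$, with $L\ge2$, has tokens $x_1,\dots,x_L$. The mask $M$ is causal or zero. Let $V_i$ be the set of positions other than $i$ that are visible from $i$. Thus $V_i=[i-1]$ with the causal mask and $V_i=[L]\setminus\{i\}$ without it.

**Teacher and student.** The teacher is an untied head with score matrix $B=W_QW_K^\top$ of rank $r\ge1$ and attention matrix
$$A(X)=\operatorname{Softmax}(XBX^\top+M).$$
A student with $H$ tied heads of dimension $d\ge1$ consists of arbitrary maps $z_i^h:\mathbb R^D\to\mathbb R^d$, for $i\in[L]$ and $h\in[H]$. Its attention matrices are
$$A^h(X)=\operatorname{Softmax}\Big(\big(\langle z_i^h(x_i),z_j^h(x_j)\rangle\big)_{ij}+M\Big).$$
The student is *affine* if every $z_i^h$ is affine. Linear projections with absolute or rotary positional encodings are affine. General students also allow normalization and any position-wise network before the heads.

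**Definition 1.1 (Replacement).** A student has *error $\varepsilon$ on range $R$* if, for every $X\in[-R,R]^{L\times D}$ and every $i$, there are real numbers $\lambda_1,\dots,\lambda_H$ such that
$$\sum_{j\in V_i}\Big|A_{ij}(X)-\sum_{h=1}^H\lambda_hA^h_{ij}(X)\Big|\le\varepsilon. \tag{1.1}$$
Let $d_H^{\rm causal}(B,L)$ be the least $d$ such that, for all $R,\varepsilon>0$, some causal student with $H$ heads of dimension $d$ has error $\varepsilon$ on range $R$. Define $d_H^{\rm full}(B,L)$ likewise for the zero mask. The value is $\infty$ if there is no such $d$.

**Arbitrary decoders.** Give the tokens values $v\in[-1,1]^L$. Let a decoder estimate $(Av)_i$ from $X$, $i$, $v_i$ and the head outputs $(A^hv)_i$. Condition (1.1) gives a linear decoder with error $\varepsilon$.

Conversely, suppose some decoder has error $\varepsilon$ for all $v$. If $v_i$ and all head outputs vanish, it cannot distinguish $v$ from $-v$, so $|(Av)_i|\le\varepsilon$. Duality between $\ell_1$ and $\ell_\infty$ then gives (1.1). Our lower bounds therefore cover output projections, residual connections, cancellation between heads and any subsequent position-wise network.

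**Definition 1.2 (Tying defect).** A subspace $\mathcal S\subseteq\mathbb R^D$ is *tied* if $x^\top By=y^\top Bx$ and $x^\top Bx\ge0$ for all $x,y\in\mathcal S$. The *tying defect* $\nu=\nu(B)$ is the least codimension of a tied subspace.

Since $\ker B$ is tied, $\nu\le r$. Also, $\nu=0$ exactly when $B=WW^\top$ for some $W$.

Call the teacher *nondegenerate* if $[W_Q\ W_K]\in\mathbb R^{D\times2r}$ has full column rank, which is the generic case for $D\ge2r$. Then some $E\in\mathbb R^{D\times r}$ satisfies $W_Q^\top E=-I_r$ and $W_K^\top E=I_r$, so
$$E^\top BE=-I_r. \tag{1.2}$$
A tied subspace meets $\operatorname{Col}(E)$ trivially, and hence $\nu=r$. O'Desky (2026) found the signature corresponding to nondegeneracy in all 9,512 heads of fourteen trained models.

## 2 The Cost of Tied Q and K under Causal Masking

If $\nu=0$, one tied head of dimension $r$ is exact. For every other teacher, the dimension must grow with the sequence length when $H$ is fixed.

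**Theorem 2.1 (Causal trade-off).** *Let $\nu\ge1$. For all $L\ge2$ and $H\ge1$,*
$$\nu\Big(\frac{L}{H+1}\Big)^{1/H}-r\ \le\ d_H^{\rm causal}(B,L)\ \le\ (\nu+1)\lceil L^{1/H}\rceil+2r+2 .$$
*For one head,*
$$\nu(L-1)-r\ \le\ d_1^{\rm causal}(B,L)\ \le\ \nu L+2r .$$
*Affine students attain the upper bounds.*

Since $(H+1)^{1/H}\le2$, the leading terms differ by a factor of at most four.

**Proof idea.** For the upper bound, write each position with $H$ digits. Head $h$ handles the pairs whose first differing digit is the $h$-th. Up to an arbitrarily small perturbation, $B$ is a tied form plus $\nu$ rank-one forms. Each rank-one form costs one coordinate per digit value.

For the lower bound, we show that almost every pair of positions must have a head that reproduces $B$ by itself. The main difficulty is to rule out cancellation between heads with nonlinear features. A tensor product over the heads then gives a block-triangular matrix whose rank is at least $\nu^HL/(H+1)$ and at most $(d+r)^H$. The proof is in Appendix B.

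**Interpretation of Theorem 2.1.** A tied head must give each position enough private coordinates to keep its query from being read as its key. With several heads, a position can be identified by a combination of coordinates across heads. Nonlinear features improve on this affine scheme by at most a constant factor, apart from the additive term.

**Corollary 2.1 (Total width).** *Let $\nu\ge1$. For every $H$,*
$$H\cdot d_H^{\rm causal}(B,L)\ge\min\{L-1,\ \tfrac{\nu}{2}\log_2L\}.$$
*Moreover, $\lceil\log_2L\rceil$ heads of dimension $4r+4$ suffice.*

**Implications for the key cache.** A conventional cache stores $Hd$ key coordinates per token, against $r$ for the teacher. For a nondegenerate teacher with $r\log_2L\le L$, the best replacement in the sense of Definition 1.1 enlarges this cache by a factor $\Theta(\log L)$. The corresponding factor in dimension for K=V is at most two (Anonymous, 2026).

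## 3 The Role of the Mask

**Theorem 3.1 (Unmasked trade-off).** *Let $B\ne B^\top$ and $L\ge3$. Then $d_1^{\rm full}(B,L)=\infty$, and for $H\ge2$,*
$$\Big(\frac{L}{2H+1}\Big)^{1/(H-1)}-2\ \le\ d_H^{\rm full}(B,L)\ \le\ (\nu+2)(H-1)\lceil L^{1/(H-1)}\rceil+2r .$$
*For a nondegenerate teacher, we also have $d_H^{\rm full}(B,L)\ge r\big(L/(2H+1)\big)^{1/(H-1)}-r$.*

For fixed nonsymmetric $B$ and fixed $H$, the orders of growth are as follows.

| Heads | $1$ | $2$ | $3$ | $H\ge2$ |
|---|---|---|---|---|
| Causal mask | $L$ | $L^{1/2}$ | $L^{1/3}$ | $L^{1/H}$ |
| No mask | impossible | $L$ | $L^{1/2}$ | $L^{1/(H-1)}$ |

The first column mirrors the contrast that Anonymous (2026) found for individual patterns. The rest of the table shows that one additional head compensates for the mask at every head count.

**Proof idea.** Without a mask, both $(i,j)$ and $(j,i)$ must be served. One head cannot serve both, since that would make $B$ symmetric. After deleting a head, every such pair is therefore still served in some direction, and the tensor argument needs only $H-1$ factors. See Appendix C.

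## 4 Limitations at Constant Error

The preceding bounds concern arbitrarily small error and arbitrarily large range. For affine students, much less is needed. Consider the *directional head*, with tokens $x_i=(q_i,k_i)\in\mathbb R^2$ and scores $q_ik_j$. It has $r=\nu=1$.

**Theorem 4.1 (Constant error).** *Suppose an affine causal student with $H$ heads of dimension $d$ replaces the directional head with error $\varepsilon\le7^{-H}/(H+3)$ on range $R\ge H8^{H+1}\sqrt L$. Then $d\ge L^{1/H}/32$.*

Every nondegenerate teacher restricts to the directional head on a suitable plane. The theorem thus holds for all such teachers, with $R$ multiplied by a constant depending on $B$.

The linear cost of a single head also appears in a discrete task. An induction head (Olsson et al., 2022) on a string $s_1\cdots s_L$ attends from $i$ to the positions $j$ with $s_{j-1}=s_i$. Over a binary alphabet, an untied head of dimension one ranks these positions first, using query $(-1)^{s_i}$ and key $(-1)^{s_{j-1}}$.

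**Proposition 4.1 (Tied induction heads).** *Give each position $i\ge2$ an arbitrary feature $z_i(s_{i-1},s_i)\in\mathbb R^d$. Suppose that, on every binary string of length $L$, we have $\langle z_i,z_j\rangle>\langle z_i,z_{j'}\rangle$ whenever $2\le j,j'<i$ and $s_{j-1}=s_i\ne s_{j'-1}$. Then $d\ge\lfloor L/4\rfloor-1$.*

Both proofs are in Appendix D.

## 5 Conclusion

In our single-layer model, a fixed number of tied causal heads can replace an untied head at a cost independent of $L$ only if the score matrix is already symmetric positive semidefinite. Otherwise the required dimension grows as $\nu L^{1/H}$. For nonsymmetric score matrices, removing the mask costs one further head.

**Limitations:** We do not bound deeper students, whose features can depend on other tokens. The model also excludes additive relative-position biases, scores that depend on the values, and value maps that depend on the position or on $X$. For nonlinear features, our proof gives no useful estimate of the range and accuracy at which the lower bounds begin to hold. Theorem 4.1 gives one for affine features only. All errors are worst-case, and training is not considered.

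## References

N. Alon. Neighborly families of boxes and bipartite coverings. In *The Mathematics of Paul Erdős II*. Springer, 1997.

N. Amsel, G. Yehudai, and J. Bruna. Quality over quantity in attention layers: When adding more heads hurts. *ICLR*, 2025.

Anonymous. Expressivity and limitations of projection tying in self-attention. Submission to ICLR 2027, 2026.

I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40, 1982.

B. Bukh and C. Cox. On a fractional version of Haemers' bound. *IEEE Transactions on Information Theory*, 65, 2019.

L. van den Dries. T-convexity and tame extensions II. *Journal of Symbolic Logic*, 62, 1997.

L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140, 1994.

R. Graham, B. Rothschild, and J. Spencer. *Ramsey Theory*, 2nd edition. Wiley, 1990.

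W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

M. Karbevski and A. Mijoski. Key and value weights are probably all you need. arXiv:2510.23912, 2025.

A. Kayyam, A. Madan Gopal, and M. A. Lewis. Do transformers need three projections? Systematic study of QKV variants. *ICML*, 2026.

N. Kitaev, Ł. Kaiser, and A. Levskaya. Reformer: The efficient transformer. *ICLR*, 2020.

M. Milakov and N. Gimelshein. Online normalizer calculation for softmax. arXiv:1805.02867, 2018.

A. O'Desky. On attention heads and bilinear forms. arXiv:2609.22990, 2026.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

C. Sanford, D. Hsu, and M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

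Sidharth S S. Your query is my key: Halving attention parameters via cross-head cyclic rings. arXiv:2611.38680, 2026.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

# Appendix

## A Summary of the Proof Techniques and Their Origins

The upper bound combines a digit decomposition, in the spirit of Alon (1997), with a variant of the classical Helmert vectors. The heads are merged as in blockwise softmax evaluation (Milakov & Gimelshein, 2018).

The final rank argument follows Haemers (1979) and the block version studied by Bukh & Cox (2019). The reduction to linear decoders is Smolyak's argument from optimal recovery. The difference operators in Appendix D are those of Prony's method. The main new step is the passage from a nonlinear student with arbitrary cancellation to matrices $W_i$ with $W_i^\top W_j\approx B$ (Lemmas B.3–B.6).

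We use three published theorems.

**Colorful Helly theorem** (Lovász; see Bárány, 1982). Take $H+1$ finite families of convex sets in $\mathbb R^H$. If every choice of one set from each family has a common point, then all sets of some family have a common point.

**Product Ramsey theorem** (Graham et al., 1990). For all $t,n',\kappa$ there is an $n$ with the following property. Whenever the $t\times t$ subarrays of an $n\times n$ array are colored with $\kappa$ colors, some $n'\times n'$ subarray has all its $t\times t$ subarrays of one color.

**Valuation inequality** (van den Dries et al., 1994; van den Dries, 1997; the idea is due to Wilkie, 1996). Give an ultrapower of $\mathbb R$ its natural valuation, in which $x$ has value zero exactly when $x$ and $1/x$ are bounded by real numbers. The closure of any $N$ elements under the functions definable in $\mathbb R_{\rm an}$ has a value group of dimension at most $N$ over $\mathbb Q$. These functions include all real-analytic functions on $\mathbb R^N$ restricted to a compact cube.

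We need only the following consequence of the last theorem.

**Fact A.1.** *Let $f_1,\dots,f_T$ be real-analytic on $\mathbb R^N$, with $T>N$, and let $K$ be a compact cube. There is a constant $C$ such that, at every $a\in K$ where no $f_k$ vanishes, some nonzero $m\in\mathbb Z^T$ satisfies $\|m\|_\infty\le C$ and $\big|\sum_km_k\log|f_k(a)|\big|\le C$.*

Otherwise, choose a counterexample $a_C$ for each integer $C$. These points define a point $a$ in a nonprincipal ultrapower. The valuations of $f_1(a),\dots,f_T(a)$ are then linearly independent over $\mathbb Q$, contradicting the valuation inequality.

## B Technical Details in Section 2

### B.1 Upper bounds in Theorem 2.1

**Lemma B.1 (Content features).** *For every $m\ge1$ and $\eta>0$, there are a matrix $B'$ with $\|B'-B\|\le\eta$ and linear maps $\phi_1,\dots,\phi_m:\mathbb R^D\to\mathbb R^{\nu m+2r}$ such that*
$$\langle\phi_c(x),\phi_{c'}(y)\rangle=x^\top B'y\qquad\text{for all }c'<c .$$

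*Proof.* Let $\mathcal U=\operatorname{Col}(B)+\operatorname{Col}(B^\top)$, let $\Pi$ be the orthogonal projection onto $\mathcal U$, and put $B'=B+\eta\Pi$. Both $B$ and $B^\top$ vanish on $\mathcal U^\perp$. A tied subspace of codimension $\nu$ therefore has the form $\mathcal U^\perp\oplus\mathcal S$ with $\mathcal S\subseteq\mathcal U$, and $B'$ is an inner product on $\mathcal S$.

Define a linear map $T:\mathbb R^D\to\mathcal S$ by requiring $s^\top B'Ty=s^\top B'y$ for all $s\in\mathcal S$. It is the identity on $\mathcal S$ and zero on $\mathcal U^\perp$. The matrix $P=T^\top B'T$ is symmetric positive semidefinite of rank at most $2r$, and
$$x^\top(B'-P)y=(x-Tx)^\top B'y .$$
This vanishes for $x\in\mathcal U^\perp\oplus\mathcal S$, so $B'-P$ has rank at most $\nu$. Hence
$$x^\top B'y=\langle Wx,Wy\rangle+\sum_{t=1}^\nu q_t(x)k_t(y)$$
for some $W\in\mathbb R^{2r\times D}$ and linear functionals $q_t,k_t$.

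Put
$$f_c(q,k)=(\underbrace{q,\dots,q}_{c-1},\ k-(c-1)q,\ 0,\dots,0)\in\mathbb R^m .$$
Its coordinates sum to $k$. If $c'<c$, then $f_c(q,k)$ equals $q$ on the support of $f_{c'}(q',k')$, so the inner product of the two vectors is $qk'$. Let $\phi_c(x)$ be the concatenation of $Wx$ and the vectors $f_c(q_t(x),k_t(x))$ for $t\in[\nu]$. ∎

**Lemma B.2 (Positional gates).** *There are $p_1,\dots,p_m\in\mathbb R^m$ such that $\langle p_c,p_{c'}\rangle=4(m+1-c)$ for $c'<c$, and $\langle p_c,p_{c'}\rangle\le4(m+1-c)-1$ for $c'\ge c$.*

*Proof.* It suffices to show that the matrix with entries $4(m+1-\max\{c,c'\})-\mathbf 1\{c=c'\}$ is positive semidefinite. For a vector with partial sums $S_0=0,S_1,\dots,S_m$, its quadratic form is $4\sum_tS_t^2-\sum_t(S_t-S_{t-1})^2\ge0$. ∎

Fix $R$ and $\varepsilon$. Choose $\eta$ so that, on range $R$, each row of the attention matrix $A'$ of $B'$ is within $\varepsilon/2$ in $\ell_1$ of the corresponding row of $A$.

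For one head, take $m=L$ and $z_i=\phi_i$. On $V_i$, the student's row is proportional to the row of $A'$. This gives dimension $\nu L+2r$.

For general $H$, take $m=\lceil L^{1/H}\rceil$. Label the positions by distinct words $(c_1(i),\dots,c_H(i))\in[m]^H$ in increasing lexicographic order. The sets
$$V_i^h=\{j:\ c_g(j)=c_g(i)\text{ for all }g<h,\ \ c_h(j)<c_h(i)\}$$
partition $V_i$.

Assign the words of length $h-1$ to distinct points on a circle centered at the origin of $\mathbb R^2$. Choose its radius $\rho$ so large that distinct points have inner product at most $\rho^2-1$. Let $g_i^h$ be the concatenation of $p_{c_h(i)}$ and the point assigned to the first $h-1$ digits of $i$. There are then constants $\mu_i^h$ such that
$$\langle g_i^h,g_j^h\rangle=\mu_i^h\ \text{ for }j\in V_i^h,\qquad\langle g_i^h,g_j^h\rangle\le\mu_i^h-1\ \text{ for }j\notin V_i^h. \tag{B.1}$$

Set
$$z_i^h(x)=\big(\phi_{c_h(i)}(x),\ \sqrt\beta\,g_i^h\big),\qquad\lambda_h=\sum_{j\in V_i^h}A'_{ij}.$$
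Suppose $V_i^h$ is nonempty. As $\beta\to\infty$, row $i$ of $A^h$ converges uniformly on range $R$ to row $i$ of $A'$ conditioned on $V_i^h$. If $V_i^h$ is empty, then $\lambda_h=0$. So (1.1) holds for large $\beta$. The dimension is $(\nu+1)m+2r+2$. ∎

### B.2 Making the decoder independent of the context

**Lemma B.3 (Decoupling).** *Let a student have error $\varepsilon$ on range $R$, with either mask. Fix a position $i$, tokens $x,y_0\in[-R,R]^D$, and a finite set $Y\subset[-R,R]^D$. Let $Z$ bound the teacher's softmax denominator in row $i$ on all inputs where $x_i=x$, at most $H+1$ other tokens are chosen from $Y$, and the rest equal $y_0$.*

*Then, for all but at most $H$ positions $j\in V_i$, some $\gamma\in\mathbb R^H$ satisfies*
$$\Big|\sum_h\gamma_he^{\langle z_i^h(x),z_j^h(y)\rangle}-e^{x^\top By}\Big|\le\varepsilon Z\qquad\text{for all }y\in Y. \tag{B.2}$$
*If $H=1$, $y_0=0$, $|V_i|\ge2$ and $\varepsilon Z\le\frac12$, this holds for every $j\in V_i$ with right side $2\varepsilon Z(1+Z)$.*

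*Proof.* For each $j$ and $y$, the inequality in (B.2) defines a convex set of vectors $\gamma$. Take any $H+1$ positions in $V_i$, choose a token of $Y$ for each, and fill the remaining positions other than $i$ with $y_0$. Multiply (1.1) by the teacher's denominator, and absorb the student's denominators into the coefficients. This gives a point in all $H+1$ chosen sets. By the colorful Helly theorem, one of these positions satisfies (B.2). Hence at most $H$ positions fail.

Now let $H=1$. Write $e_j(y)=e^{\langle z_i(x),z_j(y)\rangle}$ and $f(y)=e^{x^\top By}\le Z$, and pick $j'\in V_i\setminus\{j\}$. Place $y$ at $j$ and $0$ at all positions other than $i$ and $j$. This input gives a number $\gamma_y$ with
$$\gamma_ye_{j'}(0)=1+\delta_1,\qquad\gamma_ye_j(y)=f(y)+\delta_2,\qquad|\delta_1|,|\delta_2|\le\varepsilon Z .$$
The number $\gamma=1/e_{j'}(0)$ does not depend on $y$, and
$$|\gamma e_j(y)-f(y)|=\frac{|\delta_2-\delta_1f(y)|}{1+\delta_1}\le2\varepsilon Z(1+Z).\qquad∎$$

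### B.3 Ruling out cancellation

A *rectangle* in an array $G$ consists of two distinct rows $a,a'$ and two distinct columns $b,b'$. Its mixed difference is
$$\square G=G(a,b)-G(a',b)-G(a,b')+G(a',b').$$
This is unchanged by adding a function of the row or a function of the column to $G$.

**Lemma B.4 (Analytic kernels).** *Let $p$ be real-analytic on $\mathbb R^N\times\mathbb R^N$, and let $K\subset\mathbb R^N$ be a compact cube. There are $n_0$ and $C_0$ with the following property. If $u_a,w_b\in K$ and $p(u_a,w_b)\ne0$ for all $a,b\in[n_0]$, then $\big|\square\log|p(u_a,w_b)|\big|\le C_0$ on some rectangle.*

*Proof.* Put $t=2N+1$. A $t\times t$ subarray consists of $t^2$ analytic functions of $2tN<t^2$ variables. List its rows and columns in increasing order. Fact A.1 gives a nonzero integer matrix $m$, from a fixed finite set, with
$$\Big|\sum_{k,l\in[t]}m_{kl}\log|p(u_{a_k},w_{b_l})|\Big|\le C .$$
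Color the subarray by such an $m$. For large $n_0$, some $(t+1)\times(t+1)$ subarray has all its $t\times t$ subarrays of one color $m$.

Choose $k,l$ with $m_{kl}\ne0$. Deleting row $k$ or row $k+1$ gives two lists of rows that differ only in the $k$-th place. Do the same with columns $l$ and $l+1$. The alternating sum of the four resulting expressions is $m_{kl}$ times a mixed difference of $\log|p|$. So $C_0=4C$ works. ∎

The next lemma says that, on some rectangle, a signed sum of softmax kernels behaves like one of its terms.

**Lemma B.5 (One head explains the sum).** *For all $H$ and $d$ there are $n$ and $C$ with the following property. Let $G_1,\dots,G_H$ be real $n\times n$ matrices of rank at most $d$, and let $\gamma_h(a)$ be real numbers. Suppose that*
$$F(a,b)=\sum_{h=1}^H\gamma_h(a)\,e^{G_h(a,b)}$$
*is nowhere zero. Then $\big|\square(\log|F|-G_h)\big|\le C$ for some $h$ and some rectangle.*

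*Proof.* Apply Lemma B.4 with $N=H(2d+1)$, $K=[-H,H]^N$ and
$$p\big((\alpha_g,\xi_g)_g,(\beta_g,\zeta_g)_g\big)=\sum_{g=1}^H\alpha_g\beta_ge^{\langle\xi_g,\zeta_g\rangle},\qquad\xi_g,\zeta_g\in\mathbb R^{2d}.$$
This gives $n_0$ and $C_0$. Put $C_1=2C_0+4\log(2H)$ and $n_1=\max\{n_0,\lceil C_1\rceil+2\}$. For $S\subseteq[H]$, let $F_S$ be the part of the sum indexed by $S$.

**Step 1: Homogeneity.** For large $n$, the product Ramsey theorem with $t=1$ and $t=2$ gives an $n_1\times n_1$ subarray on which each statement below holds everywhere or nowhere, for all $S,S',h,h'$.

1. At an entry, $F_S=0$.
2. At an entry, $|F_S|>2H|F_{S'}|$.
3. On a rectangle, $|\square(G_h-G_{h'})|\le1$.
4. On a rectangle, $F_S$ has no zero corner and $\big|\square(\log|F_S|-G_h)\big|\le C_0$.

Work in this subarray. Join $h$ and $h'$ when statement 3 holds, and call the connected components *clusters*.

**Step 2: A single cluster.** Let $S$ be a cluster with $F_S\ne0$, and let $h\in S$. Fix a base row and a base column. For $g\in S$, let $\delta_g(a,b)$ be the mixed difference of $G_g-G_h$ formed with row $a$, column $b$, and the base row and column. Then $|\delta_g|\le H$ and $\operatorname{rank}\delta_g\le2d$. Moreover,
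$$F_S(a,b)=e^{G_h(a,b)}\sum_{g\in S}\alpha_g(a)\beta_g(b)e^{\delta_g(a,b)}$$
for suitable $\alpha_g$ and $\beta_g$.

Among the rows of $\delta_g$, choose a basis of the row space with maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Thus $\delta_g(a,b)=\langle\xi_g(a),\zeta_g(b)\rangle$ with all coordinates in $[-H,H]$.

Divide each of the nonzero vectors $(\alpha_g(a))_g$ and $(\beta_g(b))_g$ by its maximum norm, and pad with zeros. Up to row and column factors, $e^{-G_h}F_S$ is now $p$ evaluated at points of $K$. By Lemma B.4, statement 4 holds on one rectangle, and hence on all of them.

**Step 3: Different clusters.** Let $S\ni h$ and $S'\ni h'$ be different clusters with nonzero sums. Suppose statement 2 fails in both directions. Then Step 2 gives $|\square(G_h-G_{h'})|\le C_1$ on every rectangle.

Fix two columns. The $n_1$ differences of $G_h-G_{h'}$ between these columns lie in an interval of length $C_1$, so two of them are within $1$ of each other. Statement 3 then holds for $h$ and $h'$, a contradiction.

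One cluster sum $F_S$ therefore exceeds every other by a factor $2H$ in absolute value, at every entry. Hence $\frac12\le|F/F_S|\le\frac32$. Step 2 gives the claim with $C=C_0+4\log2$. ∎

### B.4 Lower bounds in Theorem 2.1

Given matrices $W_i^h\in\mathbb R^{d\times D}$, say that head $h$ *$\eta$-serves* the ordered pair $(i,j)$ if $\|(W_i^h)^\top W_j^h-B\|\le\eta$.

**Lemma B.6 (Linearization).** *With either mask, suppose students with $H$ heads of dimension $d$ attain every positive error on every range. Then for every $\eta>0$ there are matrices $W_i^h$ such that, for each $i$, the pair $(i,j)$ is $\eta$-served for all but at most $H$ positions $j\in V_i$. If $H=1$, there are no exceptions in rows with $|V_i|\ge2$.*

*Proof.* Take $n$ and $C$ from Lemma B.5. Let $\Gamma\subset[-1,1]^D$ be a finite set in which any $D+1$ points are affinely independent. Its size will depend only on $L,H,d,D$.

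Fix $s\ge1$. Apply Lemma B.3 on range $s$, with $Y=s\Gamma$, $y_0=0$ and each query token $sx$, $x\in\Gamma$. Choose $\varepsilon$ so small that its error bounds are at most $\frac12\min_{x,y\in\Gamma}e^{s^2x^\top By}$. Write
$$G_{ij}^h(x,y)=\langle z_i^h(sx),z_j^h(sy)\rangle .$$
Whenever $j$ is not exceptional for $(i,x)$, we obtain a positive sum satisfying
$$F_{ij}(x,y)=\sum_h\gamma_{ij}^h(x)e^{G_{ij}^h(x,y)},\qquad\big|\log F_{ij}(x,y)-s^2x^\top By\big|\le\log2\quad(y\in\Gamma).$$

For each pair $(i,j)$ with $j\in V_i$, color an entry $(x,y)$ by whether $j$ is exceptional for $(i,x)$. Color a rectangle by the set of heads $h$ for which
$$\big|\square\big(G_{ij}^h(x,y)-s^2x^\top By\big)\big|\le C+4\log2. \tag{B.3}$$
Apply the product Ramsey theorem to these colorings in turn. If $\Gamma$ is large enough, independently of $s$, we obtain sets $\Gamma_1,\dots,\Gamma_L\subseteq\Gamma$ of size $\max\{n,D+1\}$ such that both colorings of each pair $(i,j)$ are constant on $\Gamma_i\times\Gamma_j$.

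The exceptional positions for $(i,x)$ are now the same for all $x\in\Gamma_i$. For every other $j\in V_i$, Lemma B.5 shows that some head satisfies (B.3) on one rectangle of $\Gamma_i\times\Gamma_j$, and hence on all of them.

Select $D+1$ points in each $\Gamma_i$. Let $W_i^h$ be the linear part of the affine map that agrees with $x\mapsto z_i^h(sx)/s$ at these points. For selected points, (B.3) reads
$$\big|(x-x')^\top\big((W_i^h)^\top W_j^h-B\big)(y-y')\big|\le(C+4\log2)/s^2 .$$
The differences on each side span $\mathbb R^D$, and $\Gamma$ has finitely many subsets. So $\|(W_i^h)^\top W_j^h-B\|\le C'/s^2$, with $C'$ independent of $s$. Take $s$ large. ∎

**Lemma B.7 (Rank bound).** *Let $J\subseteq[L]$. Suppose that for every $\eta>0$ there are matrices $W_i^h\in\mathbb R^{d\times D}$, $h\in[H]$, that $\eta$-serve every pair $(i,j)$ with $j<i$ in $J$. Then $(d+r)^H\ge\nu^H|J|$.*

*Proof.* The matrices may be unbounded as $\eta\to0$, so we normalize them. Omitting $h$, put
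$$T_i=(I+W_i^\top W_i)^{-1/2},\qquad U_i=W_iT_i .$$
Then $U_i^\top U_i+T_i^2=I$. Choose a sequence $\eta\to0$ along which all these matrices converge and the head serving each pair is fixed. Use the same letters for the limits.

For each head, let $\Phi^h$ be the block matrix indexed by $J$ with blocks
$$\Phi^h_{ij}=U_i^\top U_j-T_iBT_j .$$
Its rank is at most $d+r$. Before taking the limit, this block equals $T_i(W_i^\top W_j-B)T_j$, and $\|T_i\|,\|T_j\|\le1$. So $\Phi^h_{ij}=0$ when $h$ serves $(i,j)$.

Let $\mathcal K=\ker\Phi^h_{ii}$. For $u,u'\in\mathcal K$,
$$(T_iu)^\top B(T_iu')=\langle U_iu,U_iu'\rangle,$$
so $T_i\mathcal K$ is tied. If $u\in\mathcal K$ and $T_iu=0$, the same identity gives $U_iu=0$, and hence $u=0$. Thus $\dim\mathcal K\le D-\nu$, which means $\operatorname{rank}\Phi^h_{ii}\ge\nu$.

The matrix with blocks $\Phi^1_{ij}\otimes\dots\otimes\Phi^H_{ij}$ is a submatrix of $\Phi^1\otimes\dots\otimes\Phi^H$, up to reordering. Its rank is therefore at most $(d+r)^H$. It is block upper triangular, and each diagonal block has rank at least $\nu^H$. So its rank is at least $\nu^H|J|$. ∎

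*Proof of the lower bounds.* Apply Lemma B.6 with the causal mask. Each position has at most $H$ exceptional predecessors. Greedy coloring gives a set $J$ of size at least $L/(H+1)$ that contains no exceptional pair. There are finitely many possible sets $J$, so one of them occurs for arbitrarily small $\eta$. Lemma B.7 gives
$$(d+r)^H\ge\nu^HL/(H+1). \tag{B.4}$$
For $H=1$ we may take $J=\{2,\dots,L\}$, which gives $d+r\ge\nu(L-1)$. ∎

### B.5 Proof of Corollary 2.1

The upper bound is Theorem 2.1 with $\lceil L^{1/H}\rceil=2$. The lower bound is immediate if $H\ge L-1$.

Otherwise $|J|\ge2$ above, so $B$ is a limit of matrices of rank at most $d$. Hence $d\ge r\ge\nu$. By (B.4) and $H+1\le2^H$, we have $(4d/\nu)^H\ge L$. Since $\log_2(4t)\le2t$ for $t\ge1$, it follows that $2Hd/\nu\ge\log_2L$. ∎

## C Technical Details in Section 3

### C.1 Upper bound in Theorem 3.1

Let $m=\lceil L^{1/(H-1)}\rceil$. Give the positions distinct labels $(c_1,\dots,c_{H-1})\in[m]^{H-1}$, and append the digit
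$$c_H=(H-1)m+1-\sum_{h<H}c_h\in[(H-1)m].$$
All labels now have the same sum. For $j\ne i$, some digit of $j$ is therefore smaller than the corresponding digit of $i$. Hence the sets
$$V_i^h=\{j:\ c_g(j)\ge c_g(i)\text{ for all }g<h,\ \ c_h(j)<c_h(i)\}$$
partition $V_i$.

Let $u_c\in\mathbb R^m$ be the indicator vector of $[c]$. Then $\langle u_c,u_{c'}\rangle$ equals $c$ for $c'\ge c$, and is at most $c-1$ otherwise. So the vectors
$$g_i^h=(u_{c_1(i)},\dots,u_{c_{h-1}(i)},p_{c_h(i)})$$
satisfy (B.1). The construction of Appendix B.1 now applies, using Lemmas B.1 and B.2 with $(H-1)m$ digit values. Its dimension is at most $(\nu+2)(H-1)m+2r$. ∎

### C.2 Lower bounds in Theorem 3.1

Apply Lemma B.6 with $\eta<\|B-B^\top\|/2$. No head can then serve both $(i,j)$ and $(j,i)$. For $H=1$ and $L\ge3$ there are no exceptions, which proves $d_1^{\rm full}=\infty$.

Let $H\ge2$. Join two positions if either is exceptional for the other. Every subgraph has average degree at most $2H$, so there is an independent set $J$ with $|J|\ge L/(2H+1)$. The two directions of a pair in $J$ are served by different heads. Thus *one of the first $H-1$ heads serves each pair of $J$ in some direction*. Fix $J$ and the serving heads along a sequence $\eta\to0$.

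**Nondegenerate teachers.** Replace $W_i^h$ by $W_i^hE$, with $E$ as in (1.2). The target becomes $-I_r$, which has rank and defect $r$. It is symmetric, so serving one direction serves both. Lemma B.7, applied to the first $H-1$ heads, gives $(d+r)^{H-1}\ge r^{H-1}|J|$.

**General teachers.** Omit $h$, and pass to a subsequence along which each $(W_i,1)/(1+\|W_i\|)$ converges. Its limit $(U_i,t_i)$ is nonzero. Served pairs satisfy $U_i^\top U_j=t_it_jB$.

Put $S=(B+B^\top)/2$. Call $i$ *flat* in a head if $U_i^\top U_i=t_i^2S$. Flatness forces $t_i>0$. If both ends of a served pair were flat, then
$$(U_i/t_i-U_j/t_j)^\top(U_i/t_i-U_j/t_j)=2S-B-B^\top=0 .$$
This would give $U_i/t_i=U_j/t_j$ and hence $B=S$, a contradiction.

Choose $w$ with $w^\top(U_i^\top U_i-t_i^2S)w\ne0$ for every head and every position that is not flat in it. This is possible because only finitely many nonzero quadratic forms are involved. Define
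$$\Psi^h_{ij}=\langle U_iw,U_jw\rangle-t_it_j\,w^\top Bw+\mathbf 1\{i\text{ flat}\}\mathbf 1\{j\text{ flat}\}.$$
This matrix is symmetric, has nonzero diagonal entries and has rank at most $d+2$. It vanishes on every pair that $h$ serves in either direction. The entrywise product of $\Psi^1,\dots,\Psi^{H-1}$ is thus diagonal and nonsingular on $J$. Hence $|J|\le(d+2)^{H-1}$. ∎

## D Technical Details in Section 4

### D.1 Proof of Theorem 4.1

Write $z_i^h(q,k)=q\,b_i^h+k\,a_i^h+o_i^h$.

**Step 1: One head has the right slopes.** Fix $i$ and a query token $x=(q,k)$ in the grid
$$\Gamma=\{1,8,\dots,8^H\}\times\{0,-R/H,\dots,-R\}.$$
Let $Y$ consist of all sums of at most $H$ steps, each equal to $(R/H,0)$ or $(0,-1/q)$. Let $y_0=(0,-R)$. The teacher's scores for $x$ itself and for tokens of $Y$ are nonpositive, and $Le^{-qR}\le1$. So Lemma B.3 applies with $Z=H+3$ and error at most $7^{-H}$.

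Let $j$ be nonexceptional. Put $\tau=(0,q)$ and
$$\sigma_h=\big(\langle z_i^h(x),b_j^h\rangle,\ \langle z_i^h(x),a_j^h\rangle\big).$$
On $Y$, the function $e^{\langle\tau,y\rangle}$ is within $7^{-H}$ of a linear combination of the functions $e^{\langle\sigma_h,y\rangle}$.

Choose a step $w_h$ for each head, and define
$$\Delta_hf(y)=\frac{f(y+w_h)-e^{\langle\sigma_h,w_h\rangle}f(y)}{1+e^{\langle\sigma_h,w_h\rangle}} .$$
These operators commute. The absolute values of the coefficients of $\Delta_h$ sum to one, and $\Delta_h$ annihilates $e^{\langle\sigma_h,y\rangle}$. Applying their product to the approximation error and evaluating at $0$ gives
$$\prod_{h=1}^H\frac{|e^{\langle\tau,w_h\rangle}-e^{\langle\sigma_h,w_h\rangle}|}{1+e^{\langle\sigma_h,w_h\rangle}}\le7^{-H}. \tag{D.1}$$

We claim that some head satisfies
$$|\langle z_i^h(x),b_j^h\rangle|<H/R,\qquad q/2<\langle z_i^h(x),a_j^h\rangle<2q. \tag{D.2}$$
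If the first condition fails for $h$, the step $(R/H,0)$ makes its factor in (D.1) at least $\tanh\frac12>\frac17$. If the second fails, the step $(0,-1/q)$ makes its factor at least
$$\min\Big\{\frac{e^{-1/2}-e^{-1}}{1+e^{-1/2}},\ \frac{e^{-1}-e^{-2}}{1+e^{-2}}\Big\}>\frac17 .$$
Failure of (D.2) for every head would therefore contradict (D.1).

**Step 2: Near-orthogonality.** Over all $x\in\Gamma$, each $i$ has at most $H(H+1)^2$ exceptional predecessors. Greedy coloring gives a set $J$ with $|J|\ge L/(H+1)^3$ and no exceptional pair.

Take $j<i$ in $J$. Some head satisfies (D.2) at more than $H+1$ of the $(H+1)^2$ grid points. Omit its index. Two of these points share $k$ and have $q_2\ge8q_1$. Subtracting their inequalities gives
$$\langle b_i,a_j\rangle>\frac{q_2/2-2q_1}{q_2-q_1}\ge\frac14,\qquad|\langle b_i,b_j\rangle|\le\frac{2H}{R}.$$
Two of the points also share $q$, which gives $|\langle a_i,a_j\rangle|\le2H8^H/R$. By the assumption on $R$,
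$$|\langle a_i,a_j\rangle|,\ |\langle b_i,b_j\rangle|\ \le\ \frac1{4\sqrt L}\ \le\ \frac{\|b_i\|\,\|a_j\|}{\sqrt L}. \tag{D.3}$$

For each head and position, define a unit vector in $\mathbb R^{2d}$ by
$$\psi_i=\begin{cases}(a_i/\|a_i\|,\,0)&\text{if }\|a_i\|\ge\|b_i\|,\\ (0,\,b_i/\|b_i\|)&\text{otherwise.}\end{cases}$$
If $a_i=b_i=0$, choose any unit vector. This does not occur at either position in (D.3).

For the head in (D.3), we have $|\langle\psi_i,\psi_j\rangle|\le L^{-1/2}$. If both vectors are of the first kind, this follows from $\|b_i\|\le\|a_i\|$. If both are of the second kind, it follows from $\|a_j\|\le\|b_j\|$. Otherwise the inner product is zero.

**Step 3: Rank.** The unit vectors $\psi_i^1\otimes\dots\otimes\psi_i^H$, for $i\in J$, have pairwise inner products at most $L^{-1/2}$ in absolute value. Their Gram matrix $G$ satisfies
$$(2d)^H\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac{|J|}{2}\ge\frac{L}{2(H+1)^3}\ge\frac{L}{16^H}.$$
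Thus $d\ge L^{1/H}/32$. ∎

### D.2 Proof of Proposition 4.1

For even $i$, the blocks $s_{i-1}s_i$ can be set independently to $01$ or $10$. Put $p_i=z_i(0,1)$, $\bar p_i=z_i(1,0)$ and $u_i=p_i-\bar p_i$.

Take distinct even positions $j,j'<i$. Place $01$ at $i$, and place opposite blocks at $j$ and $j'$ in both possible ways. The hypothesis gives
$$\langle p_i,\bar p_j\rangle>\langle p_i,p_{j'}\rangle,\qquad\langle p_i,\bar p_{j'}\rangle>\langle p_i,p_j\rangle .$$
Adding these yields $\langle p_i,u_j+u_{j'}\rangle<0$. Placing $10$ at $i$ similarly yields $\langle\bar p_i,u_j+u_{j'}\rangle>0$. Hence
$$\langle u_i,u_j\rangle+\langle u_i,u_{j'}\rangle<0 .$$

Each even $i$ therefore has at most one even predecessor $j$ with $\langle u_i,u_j\rangle\ge0$. Greedy two-coloring gives at least $\lfloor L/4\rfloor$ vectors with pairwise negative inner products. At most $d+1$ such vectors exist in $\mathbb R^d$. ∎
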